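# The Odds Law: How Often LLM-Accelerated Bayesian Optimization Orders an Experiment

Claude

*Autonomous unpublished manuscript*

## Abstract

LLM-Accelerated Bayesian Optimization (LABO) sends every candidate to a language model. It orders a real experiment only when the discrepancy process accounts for more than a fraction $\tau$ of the predictive variance. We determine how often this happens. For RBF kernels, and for Matérn kernels of smoothness above 2, the number of LLM queries per experiment converges to
$$\max\Big\{1,\ \frac{\tau}{1-\tau}\cdot\frac{\rho^2\lambda_L}{\lambda_\delta}\Big\},$$
where $\rho$ is the calibration factor and $\lambda_L,\lambda_\delta$ are the two noise parameters. This holds along UCB trajectories with fixed hyperparameters, conservative confidence bounds and a nondegenerate interior maximum. The limit does not depend on the dimension, the objective, the lengthscales or the size of the LLM's systematic error. Smoothness 2 is the sharp threshold: below it we find the exact power law relating the two counts. The proof shows that the gate performs descent on a log-determinant divergence between the two designs. This drives the variance ratio to $\tau$ itself, which is the case excluded by the existing analysis.

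## 1 Introduction

A cheap predictor is useful in Bayesian optimization (BO) to the extent that it replaces expensive measurements. In LABO (Chen et al., 2026), the predictor is a large language model (LLM), and a gate decides when a measurement is still needed. One Gaussian process (GP) models the LLM and another models its discrepancy from reality. The gate opens when the second GP carries more than a fraction $\tau$ of the total variance.

Chen et al. describe this gate as dividing the domain into a region that needs experiments and a region where the LLM suffices. Their proof that the division settles assumes that the variance ratio does not converge to the threshold. However, an experiment reduces the discrepancy variance, which tends to close the gate, while an LLM query reduces the other variance, which tends to open it. This feedback raises a question that their regret bound leaves open:

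> *What fraction of its candidates does LABO send to the laboratory, and what determines that fraction?*

We give three results.

1. **Finite domains.** For any acquisition rule, every point receives the same fraction of experiments, up to a bounded error. Whenever this fraction is below one, the gate never stabilizes.
2. **Continuous domains.** For UCB with any two RBF or Matérn kernels of smoothness above 2, the overall fraction has the same limit. The experiments also carry exactly that fraction of the regret.
3. **A phase transition.** If the two smoothness parameters differ and the smaller is below 2, the fraction tends to 0 or to 1, whatever $\tau$ is. We find the growth exponent of the number of experiments for all smoothness pairs.

## 2 Related Work

**Fidelity selection.** MF-GP-UCB (Kandasamy et al., 2019) and FGP-UCB (Lu et al., 2026) compare a low-fidelity confidence width with an absolute threshold, so information gain bounds the number of cheap queries. DeltaBO (Lin et al., 2026) learns a discrepancy from a fixed source dataset. LABO uses the model of Kennedy and O'Hagan (2000) and compares two variances that both tend to zero. We know of no earlier limit theorem for such a gate.

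**Online thinning.** Pronzato and Wang (2020) prove convergence of threshold rules that thin i.i.d. streams in finite-dimensional models. Online row sampling (Cohen et al., 2016; Goranci et al., 2026) obtains spectral approximations through randomization and reweighting. The gate is deterministic, influences its own input stream, and compares two different infinite-dimensional models. Our potential is Stein's loss (James and Stein, 1961), used in the spirit of greedy vector balancing (Spencer, 1977).

**Geometry of UCB designs.** Banerjee et al. (2022) and Fan et al. (2025) show $\sqrt T$ growth of design eigenvalues in linear bandits. Iwazaki (2025) exploits the concentration of GP-UCB queries. Our counting estimates adapt the projection argument of Vakili et al. (2021) and the bump constructions of Scarlett et al. (2017) and Shekhar and Javidi (2022). Liu (2026) gives related local counts. The hypothesis that the error is a fraction of the UCB bonus is also used by Wang and Zhang (see Xu, 2026, Appendix E.4). These works concern a single fidelity.

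## 3 Preliminary

**The LABO loop.** Let $f_R=\rho f_L+\delta$ with $\rho\neq0$. We follow Algorithm 1 of Chen et al., with one candidate per round and with $\rho$ and all hyperparameters fixed, as in their theory.

- The $L$-model has kernel $k_L$ and noise parameter $\lambda_L>0$. It is fitted to all LLM outputs $y_L$.
- The $\delta$-model has kernel $k_\delta$ and noise parameter $\lambda_\delta>0$. It is fitted to the residuals $y_R-\rho y_L$ at the experiments.

Any finite warm start is allowed. A subscript $t$ on a posterior quantity means *before* round $t$. Put
$$\mu_t=\rho\mu_{L,t}+\mu_{\delta,t},\qquad \sigma_t^2=\rho^2\sigma_{L,t}^2+\sigma_{\delta,t}^2,\qquad p_t=\sigma_{\delta,t}^2/\sigma_t^2 .$$
Round $t$ queries the LLM at a candidate $x_t$. It runs an experiment there if $m_t:=\mathbf 1\{p_t(x_t)>\tau\}$ equals 1, where $\tau\in(0,1)$. Thus $T$ rounds use $T$ LLM queries and $n_T=\sum_{t\le T}m_t$ experiments. With $\Delta=\max f_R-f_R$, define
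$$R_T=\sum_{t\le T}\Delta(x_t),\qquad R_T^{\rm real}=\sum_{t\le T}m_t\Delta(x_t),$$
$$\kappa=\frac{\tau}{1-\tau}\frac{\rho^2\lambda_L}{\lambda_\delta},\qquad K=\max\{1,\kappa\}.$$

**Assumption 3.1 (continuous setting).**

1. $\mathcal X=[0,1]^d$. Each $k_j$, $j\in\{L,\delta\}$, is a Matérn kernel of smoothness $\nu_j$ or an RBF kernel ($\nu_j=\infty$), with arbitrary amplitude and lengthscales.
2. $f_R$ is continuous and has a unique maximizer $x^*$. This point is interior, $f_R$ is $C^2$ near it, and $H=-\nabla^2f_R(x^*)\succ0$.
3. $x_t$ maximizes $\mu_t+\sqrt{\beta_t}\,\sigma_t$, where $\beta_t\asymp\log^\gamma(t+1)$ for some $\gamma\ge0$.
4. $\zeta_t:=\sup_x|f_R(x)-\mu_t(x)|/(\sqrt{\beta_t}\,\sigma_t(x))$ is at most $1/2$ for all large $t$.

The results are deterministic statements about any run with these properties. Lemma A.7 verifies item 4 in the usual statistical models. For example, under the GP model, $\zeta_t\to0$ almost surely whenever $\gamma>1$. Constants $c,C$ may depend on the instance and the run, but not on time.

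## 4 Method

### 4.1 Normalized Variances

Let $X_L,X_R$ be the two warm-start designs. On the two reproducing kernel Hilbert spaces (RKHSs), define
$$\|f\|_{L,t}^2=\lambda_L\|f\|_{k_L}^2+\sum_{x\in X_L}f(x)^2+\sum_{i<t}f(x_i)^2,$$
$$\|f\|_{\delta,t}^2=K\Big(\lambda_\delta\|f\|_{k_\delta}^2+\sum_{x\in X_R}f(x)^2+\sum_{i<t}m_if(x_i)^2\Big).$$
The variational formula for the posterior variance gives
$$g_t(x):=\frac{\sigma_{L,t}^2(x)}{\lambda_L}=\sup_{\|f\|_{L,t}\le1}f(x)^2,\qquad h_t(x):=\frac{\sigma_{\delta,t}^2(x)}{K\lambda_\delta}=\sup_{\|f\|_{\delta,t}\le1}f(x)^2. \tag{1}$$
Both decrease with $t$. Testing with $f=k_j(\cdot,x)$ shows that both lie between $c/t$ and $C$. The gate opens exactly when $Kh_t(x_t)>\kappa g_t(x_t)$. Hence, at $x_t$,
$$m_t=0\ \Rightarrow\ h_t\le g_t,\qquad\qquad m_t=1\text{ and }K>1\ \Rightarrow\ h_t>g_t. \tag{2}$$

### 4.2 Core Tool: A Descent Inequality

Take arbitrary vectors $v_t\in\mathbb R^{d'}$ and decisions $m_t\in\{0,1\}$. Starting from $A_1=B_1\succ0$, let
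$$A_{t+1}=A_t+v_tv_t^\top,\qquad B_{t+1}=B_t+Km_tv_tv_t^\top .$$
Write $\hat g_t=v_t^\top A_t^{-1}v_t$, $\hat h_t=v_t^\top B_t^{-1}v_t$ and $M_t=B_t-A_t$. Define
$$D_t=\operatorname{tr}(A_t^{-1}B_t)-\log\det(A_t^{-1}B_t)-d'\ \ge0,$$
$$E_t=\|A_t^{-1/2}M_tA_t^{-1/2}\|_{\rm op},\qquad \xi_t=|B_t^{-1/2}M_tA_t^{-1}v_t|^2 .$$
Since $0\prec B_t\preceq KA_t$, we have $E_t\le K$.

**Lemma 4.1.** *For every $t$,*
$$D_{t+1}-D_t\le(Km_t-1)(\hat g_t-\hat h_t)-\xi_t+K^2(\hat g_t^2+\hat h_t^2). \tag{3}$$
*If $u<T$ and $A_u\preceq\omega A_T$, then*
$$E_T^2\le K^2\Big(\omega+2\Big(\sum_{u\le t<T}\xi_t\Big)^{1/2}+\max_{u\le t<T}\hat g_t\Big). \tag{4}$$

By (2), the gate makes $(Km_t-1)(g_t-h_t)$ nonpositive at every candidate. So if the two GPs were the same linear model after normalization, the gate would decrease $D_t$ up to second-order terms, however the candidates were chosen. Inequality (4) turns this descent into $B_T\approx A_T$, which says that the experiments form a $1/K$ thinning of the candidates. The remaining work is to show that two different GPs eventually behave like one linear model where UCB samples.

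## 5 Theoretical Guarantee

All proofs are in Appendix A. Let $N_T(x)$ and $n_T(x)$ count the proposals and the experiments at $x$ in the first $T$ rounds.

**Theorem 5.1 (finite domains).** *Let $\mathcal X$ be finite and both kernel matrices be nonsingular. There is a constant $C$ such that, for every candidate sequence,*
$$|n_T(x)-N_T(x)/K|\le C\qquad\text{for all }x\text{ and }T.$$
*If $\kappa>1$ and $x$ is proposed infinitely often, then $p_t(x)\to\tau$, and the gate at $x$ opens and closes infinitely often.*

**Remark 5.2.** Lemma A.7 of Chen et al. is stated for finite domains and assumes $\lim_tp_t(x)\ne\tau$ for every $x$. With the variances computed by their algorithm and $\kappa>1$, this fails on every infinite run. Moreover, only finitely many experiments fall in their limiting region $\mathcal X_R^*=\liminf_t\{p_t>\tau\}$. The number outside it is $T/\kappa+O(1)$, whereas their analysis treats that number as sublinear.

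**Theorem 5.3 (odds law).** *Suppose Assumption 3.1 holds and $\nu_L,\nu_\delta>2$.*

*(i) For each $\epsilon>0$, all but $O(\log J)$ of the first $J$ dyadic blocks $[2^i,2^{i+1})$ consist entirely of times $T$ with*
$$\Big|\frac{n_T}{T}-\frac1K\Big|+\Big|\frac{R_T^{\rm real}}{R_T}-\frac1K\Big|\le\epsilon .$$

*(ii) If also $\zeta_t\to0$, then*
$$\frac{n_T}{T}\to\frac1K,\qquad \frac{R_T^{\rm real}}{R_T}\to\frac1K .$$
*In this case, if $\kappa\ge1$, then $p_t(x_t)\to\tau$ along a set of rounds of density one.*

**Remark 5.4.** Part (ii) gives $R_T^{\rm real}/n_T\sim R_T/T$. The candidates sent to the laboratory are therefore asymptotically no better and no worse than the rest. The quality of the LLM affects the allocation only through $\rho^2\lambda_L/\lambda_\delta$. With these parameters fixed, a large discrepancy and a zero discrepancy give the same limit.

For general smoothness, put $a(\nu)=2+d\,(1/\nu-1/2)_+$ and $a_j=a(\nu_j)$.

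**Theorem 5.5 (phase transition).** *Under Assumption 3.1,*
$$n_T=T^{\min\{1,\,a_\delta/a_L\}+o(1)} .$$
*If $a_\delta>a_L$, then also $T-n_T\le T^{a_L/a_\delta+o(1)}$. In particular, for every $\tau$, we have $n_T/T\to0$ if $\nu_L<\min\{2,\nu_\delta\}$, and $n_T/T\to1$ if $\nu_\delta<\min\{2,\nu_L\}$.*

For example, take $d=14$, a Matérn-$3/2$ model of a deterministic LLM, and an RBF model of the noisy residuals. Then $n_T=T^{6/13+o(1)}$. Replacing $3/2$ by $5/2$ gives the odds law.

**Remark 5.6 (choosing $\tau$).** Let an LLM query cost $c_L$ and an experiment cost $c_R$. On a finite domain, the variance at a point times the amount spent there tends to $(\rho^2\lambda_L+K\lambda_\delta)(c_L+c_R/K)$. If $\rho^2\lambda_Lc_R>\lambda_\delta c_L$, this is minimized by
$$\frac{\tau}{1-\tau}=\sqrt{\frac{c_R\lambda_\delta}{c_L\rho^2\lambda_L}} .$$
At this threshold the gate reproduces the square-root allocation of multilevel Monte Carlo (Giles, 2008).

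## 6 Comparison with Reported Experiments

We ran no new experiments. Table 1 of Chen et al. reports the ratio of LLM queries to experiments on two tasks. We place it beside the odds of the threshold.

| $\tau$ | $\tau/(1-\tau)$ | COF (14D) | Fullerene (3D) |
|---|---|---|---|
| 0.60 | 1.50 | 1.52 ± 0.29 | 1.54 ± 0.23 |
| 0.65 | 1.86 | 1.91 ± 0.94 | 1.85 ± 0.52 |
| 0.70 | 2.33 | 2.00 ± 0.34 | 2.00 ± 0.73 |
| 0.75 | 3.00 | 2.68 ± 1.13 | 3.87 ± 1.62 |
| 0.80 | 4.00 | 3.44 ± 1.22 | 5.69 ± 2.44 |
| 0.85 | 5.67 | 5.26 ± 2.11 | 14.60 ± 3.70 |

Eleven of the twelve entries lie within one reported standard deviation of the odds. The agreement is suggestive only. It presumes $\rho^2\lambda_L/\lambda_\delta\approx1$, which is not reported, and those runs are short, use batches and re-estimate $\rho$.

## 7 Conclusion

With smooth kernels, LABO's gate passes a fixed share of candidates to the laboratory, set by the threshold odds and a noise ratio. Below smoothness 2, the rougher model controls the allocation. When $\min\{\nu_L,\nu_\delta\}=2$ or $\nu_L=\nu_\delta<2$, we obtain $n_T=T^{1-o(1)}$ but not the limiting share. We do not treat boundary maximizers or hyperparameters that are re-estimated indefinitely.

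## Appendix A: Proofs

### A.1 Proof of Lemma 4.1

Drop the index $t$ and put $y=v^\top A^{-1}BA^{-1}v$. Then $y\le K\hat g$. Expanding $MB^{-1}M=B-2A+AB^{-1}A$ gives $\xi=y-2\hat g+\hat h$. The rank-one update formulas give
$$D_{t+1}-D_t=\frac{Km\hat g-y}{1+\hat g}+\log(1+\hat g)-\log(1+Km\hat h).$$
The three terms are at most $Km\hat g-y+K\hat g^2$, $\ \hat g$, and $-Km\hat h+K^2\hat h^2$. Substituting $y=\xi+2\hat g-\hat h$ proves (3).

For (4), fix $\theta$ with $\theta^\top A_T\theta=1$, and let $Z_t=\theta^\top M_tA_t^{-1}M_t\theta$. Then $Z_u\le K^2\omega$. Since $A_{t+1}^{-1}\preceq A_t^{-1}$ and $|Km_t-1|\le K$,
$$Z_{t+1}\le Z_t+2K|v_t^\top\theta|\,|v_t^\top A_t^{-1}M_t\theta|+K^2(v_t^\top\theta)^2\hat g_t .$$
Here $|v_t^\top A_t^{-1}M_t\theta|^2\le\xi_t\,\theta^\top B_t\theta\le K\xi_t$. Sum over $u\le t<T$, using $\sum(v_t^\top\theta)^2\le1$ and Cauchy–Schwarz. Finally, $\max_\theta Z_T=E_T^2$. ∎

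### A.2 Proof of Theorem 5.1

By (1), $1/g_{T+1}(x)=\min\{\|f\|_{L,T+1}^2:f(x)=1\}$. This is at least $N_T(x)$. Taking $f=\mathbf 1_{\{x\}}$ shows that it is at most $N_T(x)+C$. Likewise,
$$Kn_T(x)\le1/h_{T+1}(x)\le Kn_T(x)+C .$$

Let $Y=Kn_T(x)-N_T(x)$, which starts at 0. A closed gate at $x$ lowers $Y$ by 1, and by (2) this can happen only when $Y\ge-C$. An open gate raises $Y$ by $K-1$, and for $K>1$ this can happen only when $Y\le C$. So $Y$ stays bounded.

If $N_T(x)\to\infty$, it follows that $h_t(x)/g_t(x)\to1$. For $\kappa>1$ this gives $p_t(x)\to\kappa\lambda_\delta/(\rho^2\lambda_L+\kappa\lambda_\delta)=\tau$. Both $n_T(x)$ and $N_T(x)-n_T(x)$ then diverge. ∎

### A.3 Counting Rounds

In Sections A.3–A.6, Assumption 3.1 holds. Use the coordinate $z=(H/2)^{1/2}(x-x^*)$. Then $\Delta=|z|^2+o(|z|^2)$ near $x^*$, and $\Delta\asymp|z|^2$ on $\mathcal X$. Write $r_t=|z_t|$ and $s_t=\sigma_t(x_t)$.

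Comparing the UCB scores of $x$ and $x_t$ gives
$$(1-\zeta_t)\sqrt{\beta_t}\,\sigma_t(x)+\Delta(x_t)\le(1+\zeta_t)\sqrt{\beta_t}\,s_t+\Delta(x). \tag{5}$$
Fix $t_0$ such that $\zeta_t\le1/2$ for $t\ge t_0$. For these $t$ and all $x$,
$$r_t^2\le C\sqrt{\beta_t}\,s_t,\qquad \sigma_t(x)\le3s_t+C|z|^2/\sqrt{\beta_t}. \tag{6}$$

We use three standard facts.

**(F1)** The Matérn RKHS on the cube is $H^{\nu_j+d/2}$ with an equivalent norm, and the RBF RKHS embeds in every such space (Wendland, 2005, Chapter 10). By Sobolev embedding, the unit ball of model $j$ is bounded in the Hölder space $C^\nu$ for every noninteger $\nu\in(0,\nu_j)$.

**(F2)** Let $S$ be a finite set of rounds and $u\le\min S$. Let $G$ be the Gram matrix of the evaluation functionals at $x_t$, $t\in S$, in the dual of $\|\cdot\|_{L,u}$. Then
$$\sum_{t\in S}\log(1+g_t(x_t))\le\log\det(I+G).$$
Indeed, discarding the other observations made from round $u$ onward increases the variances, and the determinant then telescopes. The same bound holds for $Km_th_t(x_t)$, using $\|\cdot\|_{\delta,u}$ and multiplying the functionals by $\sqrt{Km_t}$.

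**(F3)** On positive semidefinite matrices, $X\mapsto\log\det(I+X)$ is monotone and subadditive. It is at most $\operatorname{tr}X$, and at most $\operatorname{rank}(X)\log(1+\operatorname{tr}X)$.

*Charge* round $t$ to $\delta$ if $m_t=1$, and to $L$ otherwise. The charged model observes $x_t$. By the definition of the gate, its variance there is at least $cs_t^2$.

**Lemma A.1.** *Fix a model $j$ and a noninteger $\nu\in(0,\nu_j)$. There is $c_0>0$ with the following property. Let $S$ be a finite set of rounds charged to $j$, with $s_t\ge\epsilon$, whose candidates lie in a cube of side $c_0\epsilon^{1/\nu}$. If $u\le\min S$ and $\bar\sigma=\max_{t\in S}\sigma_u(x_t)$, then*
$$|S|\le C\epsilon^{-2}\log(2+\bar\sigma/\epsilon).$$

*Proof.* Expand at one of the candidates. By (F1), each evaluation functional lies within $Cc_0^\nu\epsilon$ of the span of the derivative functionals of order at most $\lfloor\nu\rfloor$ at that point. This span has bounded dimension. Split $G$ by orthogonal projection onto it. Then (F2) and (F3) give
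$$c\epsilon^2|S|\le C\log(1+C|S|\bar\sigma^2)+Cc_0^{2\nu}\epsilon^2|S| .$$
For small $c_0$ the last term is absorbed. Then $y=\epsilon^2|S|$ satisfies $y\le C\log(1+y)+C\log(2+\bar\sigma/\epsilon)$, which proves the claim. ∎

For dyadic $\epsilon$, let *level $\epsilon$* be the set of $t\in[t_0,T]$ with $\epsilon\le s_t<2\epsilon$. A nonempty level has $cT^{-1/2}\le\epsilon\le C$. By (6), its candidates satisfy $r_t^2\le C\sqrt{\beta_T}\,\epsilon$. They are therefore covered by
$$C\big(1+\beta_T^{1/4}\epsilon^{1/2-1/\nu}\big)^d \tag{7}$$
cubes of the size in Lemma A.1. Using $\bar\sigma\le C$, we obtain
$$\#\{\text{rounds of level }\epsilon\text{ charged to }j\}\le\epsilon^{-a(\nu)}\operatorname{polylog}(T). \tag{8}$$

### A.4 Proof of Theorem 5.5

Let $s_*=\min_{t_0\le t\le T}s_t\ge cT^{-1/2}$, attained at round $u$. Sum (8) over the levels and let $\nu\uparrow\nu_j$. This gives
$$T-n_T\le s_*^{-a_L}T^{o(1)},\qquad n_T\le s_*^{-a_\delta}T^{o(1)}. \tag{9}$$
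In particular, $s_*\to0$.

By (6), $g_u$ and $h_u$ are at most $Cs_*^2$ on the ball $|z|\le\sqrt{s_*}$. We claim that model $j$ has at least $cs_*^{-a_j}$ observations. If $\nu_j\ge2$, this follows by testing (1) with $k_j(\cdot,x^*)$.

Suppose $\nu_j<2$. Take a smooth bump of height 1 and radius $\ell\le1$, centered in the ball. Its squared $H^{\nu_j+d/2}$ norm is at most $C\ell^{-2\nu_j}$. If its support contains $N$ observations of model $j$, then (1) gives
$$1\le Cs_*^2(\ell^{-2\nu_j}+N).$$
Choose $\ell=C_1s_*^{1/\nu_j}$ with $C_1$ large, so that $N\ge cs_*^{-2}$. The ball contains $c(\sqrt{s_*}/\ell)^d$ disjoint supports, which proves the claim.

The warm start is finite, so $T\ge cs_*^{-a_L}$ and $T\ge n_T\ge cs_*^{-a_\delta}$ for large $T$. Together with (9), this gives $s_*^{-\max\{a_L,a_\delta\}}=T^{1+o(1)}$ and $n_T=s_*^{-a_\delta}T^{o(1)}$. Both assertions follow. ∎

### A.5 Reduction to a Common Linear Model

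Now let $\nu_L,\nu_\delta>2$. Fix $\nu\in(2,3)$ below both, and fix $\alpha$ with $1/(2\nu)<\alpha<1/4$.

Let $\chi(z)=e^{-c_2|z|^2}$ and $\phi=\chi\cdot(1,z)\in\mathbb R^{d+1}$. For small $c_2>0$, the coordinates of $\phi$ belong to both RKHSs, because their Fourier transforms decay as sufficiently fast Gaussians. Taylor expansion of $f/\chi$ gives, uniformly over $\|f\|_{j,1}\le1$,
$$f(x)=\phi(x)^\top\theta_f+\chi(z)\,z^\top Q_fz+O(|z|^\nu). \tag{10}$$
The vector $\theta_f$ and the symmetric matrix $Q_f$ are bounded linear functions of $f$.

Apply Section 4.2 with $v_t=\phi(x_t)$ and $A_1=B_1=\Lambda I$. Choose $\Lambda$ so that $\|\theta^\top\phi\|_{j,1}^2\le\Lambda|\theta|^2$ for both models. Then
$$\|\theta^\top\phi\|_{L,t}^2\le\theta^\top A_t\theta,\qquad\|\theta^\top\phi\|_{\delta,t}^2\le\theta^\top B_t\theta. \tag{11}$$
Set $\hat g_t(x)=\phi(x)^\top A_t^{-1}\phi(x)$ and $\hat h_t(x)=\phi(x)^\top B_t^{-1}\phi(x)$. By (1) and (11), $\hat g_t\le g_t$ and $\hat h_t\le h_t$ on $\mathcal X$. Finally, put
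$$\bar r_t=(\beta_t/t)^{1/4},\qquad W_t=t\operatorname{diag}(1,\bar r_t^2I_d).$$

**Lemma A.2 (size of the designs).**

*(a) $\sum_{t\le T}r_t^4\le\operatorname{polylog}(T)$.*

*(b) $\theta_f^\top W_t\theta_f\le C\|f\|_{j,t}^2$ for both models.*

*(c) $cW_t\preceq A_t,B_t\preceq CW_t$.*

*Proof.* Since $a(\nu)=2$, (8) gives $\sum_{t\le T}s_t^2\le\operatorname{polylog}(T)$. Part (a) follows from (6).

We next remove the logarithms from (8) for levels $\epsilon\le T^{-1/4}$. The first round $u$ of such a level satisfies $u\ge c\epsilon^{-2}\ge c\sqrt T$, so $\beta_u\asymp\beta_T$. By (6), $\sigma_u(x_t)\le C\epsilon$ throughout the level. The covering number (7) is bounded. Lemma A.1 therefore bounds the size of the level by $C\epsilon^{-2}$.

The other levels contain at most $\sqrt T\operatorname{polylog}(T)$ rounds and contribute at most $T^{1/4}\operatorname{polylog}(T)$ to $\sum s_t$. Consequently,
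$$s_*\le CT^{-1/2},\qquad\sum_{t\le T}s_t\le C\sqrt T,\qquad\sum_{t\le T}r_t^2\le C\sqrt{\beta_TT}.$$
The last inequality gives the upper bounds in (c).

The minimum $s_*$ is attained at a round $u\ge cT$. By (6) and monotonicity, $\sigma_T\le CT^{-1/2}$ on the ball $|z|\le\bar r_T$. Let $\|f\|_{j,T}\le1$. Since $\bar r_T^\nu=o(T^{-1/2})$, the polynomial $(1,z)^\top\theta_f+z^\top Q_fz$ is $O(T^{-1/2})$ on this ball. Evaluating it at 0, and at $\pm\bar r_T$ along each axis, proves (b). Applying (b) to $f=\theta^\top\phi$ and using (11) gives the lower bounds in (c). ∎

Part (c) has three consequences.

- $D_t$ is bounded, and $D_t\asymp E_t^2$.
- $A_u\preceq C\sqrt{u/t}\,A_t$ and $B_u\preceq C\sqrt{u/t}\,B_t$ for $u\le t$.
- On the sphere $|z|=r_t$, both $\hat g_t$ and $\hat h_t$ are comparable to $w_t:=t^{-1}(1+r_t^2/\bar r_t^2)$.

Enlarge $t_0$ so that the ball $|z|\le t_0^{-\alpha}$ lies in $\mathcal X$. Call round $t$ *near* if $t\ge t_0$ and $r_t\le t^{-\alpha}$, and *far* otherwise. Let $\mathcal N_T$ be the set of near rounds up to $T$.

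On far rounds $t\ge t_0$ we have $w_t\le Cr_t^4t^{2\alpha-1/2}$. On all rounds, $w_t^2\le C(t^{-2}+r_t^4/t)$. Lemma A.2 and the choice of $\alpha$ now give
$$\sum_{T\le t<2T}w_t\le C,\qquad\sum_tw_t^2<\infty,\qquad\sum_{\rm far}w_t<\infty,\qquad\sum_{\rm near}r_t^{2\nu}<\infty. \tag{12}$$

Define $e_t=(g_t-\hat g_t)(x_t)+m_t(h_t-\hat h_t)(x_t)$ on near rounds, and $e_t=0$ on far rounds.

**Lemma A.3 (cost of the reduction).** $\sum_{t\le T}e_t=O(\log\log T)$.

*Proof.* Apply (F2) with $S=\mathcal N_T$ and $u=1$. Let $\Phi$ and $\Psi$ have rows $\phi(x_t)$ and $z_t\otimes z_t$, for $t\in S$. By (10),
$$G\preceq C(\Phi\Phi^\top+\Psi\Psi^\top+G'),$$
where $G'$ is the Gram matrix of the remainder functionals. Its trace is bounded, by (12). The matrix $\Psi\Psi^\top$ has bounded rank and polylogarithmic trace. So (F3) gives
$$\sum_{\mathcal N_T}\log(1+g_t(x_t))\le\log\det A_{T+1}+O(\log\log T).$$
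By telescoping and (12),
$$\log\det A_{T+1}=\sum_{\mathcal N_T}\log(1+\hat g_t(x_t))+O(1).$$
Subtracting, and using $0\le\hat g_t\le g_t\le C$, bounds the first part of $e_t$. The same argument with rows multiplied by $\sqrt{Km_t}$, and with $B_{T+1}$, bounds the second. ∎

**Proof of Theorem 5.3(i).** Consider a near round, and evaluate everything at $x_t$. If $m_t=0$, then (2) gives $\hat h_t-\hat g_t\le g_t-\hat g_t$. If $m_t=1$ and $K>1$, it gives $\hat g_t-\hat h_t\le h_t-\hat h_t$. Hence (3) and (12) imply, for every round,
$$D_{t+1}-D_t\le-\xi_t+Ke_t+\pi_t,\qquad\text{where }\pi_t\ge0\text{ and }\sum_t\pi_t<\infty. \tag{13}$$
By Lemma A.3, $\sum_{t\le T}\xi_t=O(\log\log T)$.

For fixed $\eta\in(0,1)$, inequality (4) gives
$$E_T^2\le C\sqrt\eta+C\Big(\sum_{\eta T\le t<T}\xi_t\Big)^{1/2}+o(1), \tag{14}$$
with $C$ independent of $\eta$. Given $\epsilon$, choose $\eta$ small. For large $T$, the inequality $E_T>\epsilon$ then forces the sum in (14) to exceed $c\epsilon^4$. Each $\xi_t$ enters these sums for a bounded number of dyadic blocks. So only $O(\log J)$ of the first $J$ blocks contain a time with $E_T>\epsilon$.

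Index the coordinates of $\phi$ by $0,\dots,d$. The $(0,0)$ entries of $A_{T+1}$ and $B_{T+1}$ are $T+o(T)$ and $Kn_T+o(T)$.

For every $\eta>0$ we have $|\Delta-\chi^2|z|^2|\le\eta|z|^2+C_\eta|z|^4$. By Lemma A.2, the sums of the remaining diagonal entries are therefore $R_T+o(R_T)$ and $KR_T^{\rm real}+o(R_T)$. Thus
$$|Kn_T/T-1|+|KR_T^{\rm real}/R_T-1|\le2E_{T+1}+o(1), \tag{15}$$
which proves (i). ∎

### A.6 Removing the Exceptional Blocks

Assume now that $\zeta_t\to0$. The $\log\log T$ in Lemma A.3 comes from the quadratic term in (10). We show that UCB learns this term well enough to make it negligible. Let
$$q_T=\max_j\ \sup\{|Q_f|:\|f\|_{j,T}\le1\},$$
with the Frobenius norm. Write $\langle\cdot\rangle_t$ for the uniform average over the sphere $|z|=r_t$.

**Lemma A.4 (spherical averaging).**
$$\sum_{t\in\mathcal N_T}\big\langle(g_t-\hat g_t)+(h_t-\hat h_t)\big\rangle_t=o(\log T).$$

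*Proof.* Write $\sigma_t^2=b_Lg_t+b_\delta h_t$, with $b_L=\rho^2\lambda_L$ and $b_\delta=K\lambda_\delta$. Put $b=(b_L+b_\delta)(1+d/2)$.

On the sphere, $|\hat h_t-\hat g_t|\le CE_tw_t$. The count of exceptional blocks and (12) give $\sum_{t\le T}E_tw_t=o(\log T)$. So in the sums below we may replace $\hat h_t$ by $\hat g_t$ at a cost of $o(\log T)$.

By (12) and Lemma A.2(c),
$$\sum_{t\le T}\hat g_t(x_t)=\log\det A_{T+1}+O(1)=(1+d/2+o(1))\log T .$$
At the candidate of a near round, $g_t\le\hat g_t+e_t$. Also $h_t\le\hat h_t+e_t$ if the gate opens, and $h_t\le g_t$ if it closes. Lemma A.3 therefore gives $\sum_{\mathcal N_T}s_t^2\le(b+o(1))\log T$.

Uniformly on the sphere of a near round, $\Delta(x)-\Delta(x_t)=o(r_t^2)=o(\sqrt{\beta_t}s_t)$. Since $\zeta_t\to0$, (5) gives $\sigma_t(x)\le(1+o(1))s_t$ there. Hence
$$\sum_{\mathcal N_T}\langle b_Lg_t+b_\delta h_t\rangle_t\le(b+o(1))\log T. \tag{16}$$

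For a matching lower bound, let $P_t=(A_t)_{00}$ and $P_t'=\sum_{i\ge1}(A_t)_{ii}$. We have
$$\langle\phi\phi^\top\rangle_t=\chi(z_t)^2\operatorname{diag}(1,r_t^2I_d/d),\qquad (A_t^{-1})_{ii}\ge1/(A_t)_{ii}.$$
The harmonic–arithmetic mean inequality then gives
$$\langle\hat g_t\rangle_t\ge\frac{P_{t+1}-P_t}{P_t}+d\,\frac{P'_{t+1}-P'_t}{P'_t}\ge\log\frac{P_{t+1}}{P_t}+d\log\frac{P'_{t+1}}{P'_t}.$$
This holds on every round, since $\phi$ is defined on all of $\mathbb R^d$. The sum over $t\le T$ is at least $(1+d/2)\log T-O(1)$, and the far rounds contribute $O(1)$ to it. Thus
$$\sum_{\mathcal N_T}\langle b_L\hat g_t+b_\delta\hat h_t\rangle_t\ge(b-o(1))\log T.$$
Subtract this from (16), and recall that $g_t\ge\hat g_t$ and $h_t\ge\hat h_t$. ∎

**Lemma A.5 (the quadratic term is learned).** $\beta_Tq_T^2\to0$.

*Proof.* We first show that
$$\Sigma_T:=\sum_{t\in\mathcal N_T}m_tr_t^4\ge c\beta_T\log T. \tag{17}$$
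By Lemma A.2(c), $\sum_{t\le u}m_tr_t^2\asymp\sqrt{\beta_uu}$ for large $u$. The far rounds contribute at most $u^{2\alpha}\operatorname{polylog}(u)=o(\sqrt u)$ to this sum. So for a large constant $\ell$, the near rounds in $(u,\ell u]$ contribute at least $c\sqrt{\beta_uu}$. By Cauchy–Schwarz, their sum of $m_tr_t^4$ is at least $c\beta_u$. The interval $[\sqrt T,T]$ contains $c\log T$ disjoint windows of this form, which proves (17).

Fix $f$ with $\|f\|_{L,T}\le1$; the argument for the $\delta$-model is identical. Write $Q_f=Q^0+\bar qI$ with $\operatorname{tr}Q^0=0$. For $t\le T$, let $f_t$ be the component of $f$ orthogonal to $\{\theta^\top\phi\}$ in $\|\cdot\|_{L,t}$. Then $\|f_t\|_{L,t}\le1$. Bessel's inequality and (11) give $g_t\ge\hat g_t+f_t^2$ on $\mathcal X$.

The function $f_t/\chi$ equals $z^\top Q_fz$, plus an affine function, plus $O(|z|^\nu)$. On a centered sphere, $z^\top Q^0z$ is orthogonal to affine functions and to $|z|^2$. So on near rounds,
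$$|Q^0|^2r_t^4\le C\langle g_t-\hat g_t\rangle_t+Cr_t^{2\nu}.$$
Lemma A.4, (12) and (17) give $|Q^0|^2=o(1/\beta_T)$, uniformly in $f$.

For the trace part, (10) gives
$$\bar q^{\,2}r_t^4\le C\big(f(x_t)^2+(v_t^\top\theta_f)^2+|Q^0|^2r_t^4+r_t^{2\nu}\big).$$
Sum over the near rounds $t<T$ with $m_t=1$, which both models observe. The first term sums to at most 1. The second has a bounded sum by Lemma A.2(b,c), and the last by (12). Therefore $\bar q^{\,2}\le C/\Sigma_{T-1}+C|Q^0|^2=o(1/\beta_T)$. ∎

**Lemma A.6 (pointwise reduction).** *Along near rounds, $(g_t-\hat g_t)(x_t)$ and $(h_t-\hat h_t)(x_t)$ are both $o(1/t)$.*

*Proof.* For $\|f\|_{j,t}\le1$, (10) gives
$$|f(x)-\phi(x)^\top\theta_f|\le q_t|z|^2+C|z|^\nu. \tag{18}$$
With Lemma A.2(b), this gives $s_t\le C(\sqrt{w_t}+q_tr_t^2+r_t^\nu)$. On near rounds, $r_t^\nu=o(t^{-1/2})$. Inserting this into (6) and using Lemma A.5,
$$r_t^2\le C(\bar r_t^2+\bar r_tr_t)+o(r_t^2).$$
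Thus $r_t\le C\bar r_t$ and $w_t\asymp1/t$ on near rounds.

Fix $\eta\in(0,1)$ and $f$ with $\|f\|_{L,t}\le1$. Split $\theta_f^\top A_t\theta_f$ into three parts.

- The initial matrix and the rounds before $\eta t$ contribute at most $C\sqrt\eta$, by Lemma A.2(b,c).
- The far rounds $i\in[\eta t,t)$ contribute at most $C\sum w_i=o(1)$, by Lemma A.2(b) and (12).
- On near rounds $i\in[\eta t,t]$, the right side of (18) is $o(t^{-1/2})$. Since $\sum_{i<t}f(x_i)^2\le1$, these rounds contribute at most $1+o(1)$.

Take the supremum over $f$ and use (18) at $x_t$. This gives
$$\sqrt{g_t(x_t)}\le\sqrt{(1+C\sqrt\eta+o(1))\,\hat g_t(x_t)}+o(t^{-1/2}).$$
Since $\eta$ is arbitrary and $\hat g_t(x_t)\asymp1/t$, the first claim follows. The second follows in the same way, with $B_t$ and weights $Km_i$. ∎

**Proof of Theorem 5.3(ii).** Fix $\eta\in(0,1)$ and an integer $J$. Let $u_0=T$ and $u_{i+1}=\lceil\eta u_i\rceil$. By Lemma A.6, $e_t=o(1/t)$. So the errors $Ke_t+\pi_t$ in (13) sum to $o(1)$ over $[u_J,T]$ as $T\to\infty$.

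Because $D_t$ is bounded, one of the $J$ windows $[u_{i+1},u_i)$ has $\sum\xi_t\le C/J$. By (14),
$$D_{u_i}\le C(\sqrt\eta+J^{-1/2})+o(1).$$
By (13), $D_T\le D_{u_i}+o(1)$. Let $T\to\infty$, and then $\eta\to0$ and $J\to\infty$. This gives $D_T\to0$, hence $E_T\to0$. The two limits follow from (15).

Lemma A.6 and $E_t\to0$ also give $h_t(x_t)/g_t(x_t)\to1$ along near rounds. When $K=\kappa$, this means $p_t(x_t)\to\tau$. By Lemma A.2(a), there are at most $T^{4\alpha}\operatorname{polylog}(T)=o(T)$ far rounds up to $T$. ∎

### A.7 The Confidence Hypothesis

Write $f_\delta=\delta$ and $\Omega_{j,t}=\sup_x|f_j(x)-\mu_{j,t}(x)|^2/\sigma_{j,t}^2(x)$. Cauchy–Schwarz gives
$$\zeta_t^2\le(\Omega_{L,t}+\Omega_{\delta,t})/\beta_t .$$

**Lemma A.7.** *For kernels as in Assumption 3.1, almost surely $\Omega_{j,t}\le C\log^{\gamma_j}t$ for all large $t$, with $C$ deterministic, in each of these cases.*

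*(a) $f_j$ lies in its RKHS and is observed exactly. Here $\gamma_j=0$.*

*(b) $f_j$ is drawn from its prior and observed with independent $N(0,\lambda_j)$ noise, both independent of the other component and its noise. Here $\gamma_j=1$.*

*(c) $k_j$ is RBF, $f_j$ lies in its RKHS, and the noise is conditionally sub-Gaussian. Here $\gamma_j=d+1$.*

*Proof.* (a) Let $V=I+\lambda_j^{-1}\sum k_x\otimes k_x$, summed over the observed points, where $k_x=k_j(\cdot,x)$. Then $f_j-\mu_{j,t}=V^{-1}f_j$ and $\sigma_{j,t}^2(x)=\langle k_x,V^{-1}k_x\rangle$. So $\Omega_{j,t}\le\|f_j\|_{k_j}^2$.

(b) Given the past, $(f_j-\mu_{j,t})/\sigma_{j,t}$ is a centered Gaussian process of unit variance. Since $\sigma_{j,t}^2\ge c/t$, its canonical metric is at most $C\sqrt t\,|x-x'|^c$. Dudley's entropy bound makes its expected supremum $O(\sqrt{\log t})$. Gaussian concentration gives $\Pr(\Omega_{j,t}>C\log t)\le t^{-2}$, and Borel–Cantelli applies.

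(c) The self-normalized bound of Abbasi-Yadkori (2012, Chapter 3) gives $\Omega_{j,t}\le C(1+\Gamma_t+\log(1/\eta))$ for all $t$, with probability at least $1-\eta$. Here $\Gamma_t$ is the maximal information gain, which is $O(\log^{d+1}t)$ for the RBF kernel (Srinivas et al., 2010, Theorem 5). Let $\eta\to0$. ∎

The two components may fall under different cases. Item 4 of Assumption 3.1 holds almost surely when $\gamma=\max_j\gamma_j$ and the constant in $\beta_t$ is large enough. When $\gamma>\max_j\gamma_j$, we have $\zeta_t\to0$ almost surely.
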